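# Training Hidden Markov Models at Scale via Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a long sequence be replaced by a short summary when the latent variables behind it are dependent? We construct coresets for hidden Markov models with Gaussian emissions. For *every* sequence in $\mathbb R^d$, the coreset approximates the data-dependent part of the log-likelihood of all $k$-state semi-spherical models with relative error $\varepsilon$, up to $\varepsilon$ additional nats in total. Its size is independent of the length of the sequence and polynomial in $k$, $d$, $1/\varepsilon$ and $\log(1/\tau)$, where $\tau$ is a lower bound on the transition probabilities. A model that remembers its state for $1/\tau$ steps therefore costs only a polylogarithmic factor. The construction takes linear time and has a one-pass version. It rests on a rigidity property: a stretch of data that some $k$-state model explains at very small cost is nearly periodic. We also show that polynomial dependence on $\log(1/\tau)$ is necessary, and that the corresponding statement for hidden Markov fields on two-dimensional grids is false.

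## 1. Introduction

Lucic, Faulkner, Krause and Feldman (2018) proved that every data set has a small weighted subset on which all semi-spherical Gaussian mixtures have nearly the right log-likelihood. Their proof, like the sensitivity framework behind it, starts from a log-likelihood that has one term per point. This structure disappears once the component labels form a Markov chain. In the resulting hidden Markov model (HMM) the order of the data matters, and the contribution of an observation can depend on a very distant past.

We show that small coresets exist nevertheless. We consider HMMs whose covariance matrices have eigenvalues in $[\lambda,1/\lambda]$ and whose transition probabilities into any one state differ by a factor of at most $1/\tau$. Gaussian mixtures are the case $\tau=1$. Given any $n$ observations in $\mathbb R^d$, we compute a weighted collection of compressed subsequences of total size
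$$\mathrm{poly}\big(k,d,\lambda^{-1},\varepsilon^{-1},\log(1/\tau)\big)$$
that approximates all these models simultaneously. Nothing is assumed about how the data were generated.

The logarithm lets us take $\tau=\varepsilon/(nk)$. Hence a polylogarithmic summary, built in one pass, suffices to compete with the best HMM with *unrestricted* transition probabilities.

## 2. Background and Problem Statement

We first describe the model and its likelihood, and then define the summaries we construct.

### 2.1 Fitting Hidden Markov Models by Maximum Likelihood

A model $\theta$ consists of Gaussians $(\mu_j,\Sigma_j)$, $j\in[k]$, and a row-stochastic matrix $A$ with rows $0,\dots,k$ and columns $1,\dots,k$. Row $0$ is the initial distribution. With $s_0=0$, the negative log-likelihood of a sequence $u=(u_1,\dots,u_\ell)$ is
$$\mathcal L(u\mid\theta)=-\ln\sum_{s\in[k]^\ell}\prod_{t=1}^{\ell}A_{s_{t-1}s_t}\,\mathcal N(u_t;\mu_{s_t},\Sigma_{s_t}).$$
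For $\lambda\in(0,1)$ and $\tau\in(0,1]$, let $\mathfrak C=\mathfrak C_{\lambda,\tau}$ be the set of models with
$$\operatorname{spec}(\Sigma_j)\subseteq[\lambda,1/\lambda]\quad\text{and}\quad A_{ij}\ge\tau A_{i'j}\qquad\text{for all } i,i',j.$$
The second condition holds whenever all entries of $A$ are at least $\tau$, but it also allows arbitrarily rare states. It is preserved when a state is split into the components of a mixture. HMMs with Gaussian mixture emissions are therefore covered, with $k$ the total number of components.

### 2.2 Approximating the Log-likelihood

We separate a normalizer from the data-dependent part, as Arora and Kannan (2005) and Lucic et al. (2018) do for mixtures. Put
$$q_j(x)=\tfrac12(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j),\qquad g_j=|2\pi\Sigma_j|^{-1/2},\qquad H_u(s)=\sum_t q_{s_t}(u_t).$$
Let $Q(s)=Z_\ell(\theta)^{-1}\prod_t A_{s_{t-1}s_t}g_{s_t}$, where $Z_\ell(\theta)$ makes $Q$ a distribution on $[k]^\ell$. Then
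$$\mathcal L(u\mid\theta)=-\ln Z_\ell(\theta)+\operatorname{cost}(u,\theta),\qquad \operatorname{cost}(u,\theta)=-\ln\mathbb E_Q\,e^{-H_u}\ge0 .$$
The normalizer depends on $u$ only through its length. For $\tau=1$ this cost is the one of Lucic et al. (2018).

### 2.3 Coresets for Hidden Markov Models

A *window* $W$ is a contiguous part of the data $\mathcal X=(x_1,\dots,x_n)$. We store a window as a *backbone* and a list of *corrections*.

The backbone $y$ is a sequence of the same length as $W$, given as a list of runs $v^r$. Here $v$ is a pattern of at most $k$ points, repeated $r$ times. A correction records a position $t$, the point $x_t$, a level $\chi_t$ and a weight $\omega_t$. Writing $[z]_\chi$ for the projection of $z$ onto $[-\chi,\chi]$, we define
$$\hat H_W(s)=H_y(s)+\sum_{\text{corrections}}\omega_t\,\big[q_{s_t}(x_t)-q_{s_t}(y_t)\big]_{\chi_t},\qquad \widehat{\operatorname{cost}}(W,\theta)=-\ln\mathbb E_Q\,e^{-\hat H_W}.$$

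**Definition 1** *Let $\mathcal C$ be a collection of stored windows with weights $\gamma_W>0$, and let $\operatorname{cost}(\mathcal C,\theta)=\sum_W\gamma_W\widehat{\operatorname{cost}}(W,\theta)$. Then $\mathcal C$ is a $(k,\varepsilon)$-coreset of $\mathcal X$ if*
$$|\operatorname{cost}(\mathcal C,\theta)-\operatorname{cost}(\mathcal X,\theta)|\le\varepsilon\big(\operatorname{cost}(\mathcal X,\theta)+1\big)\qquad\text{for all }\theta\in\mathfrak C .$$
*Its size is the number of stored numbers.*

The additive term amounts to a factor $e^{\pm\varepsilon}$ in the likelihood of the entire sequence.

## 3. Efficient Coreset Construction

We first explain why windows of a fixed length fail, and then give the construction and its guarantee.

### 3.1 Naive Approach via Windows of Fixed Length

Let $\mathcal X$ consist of $n$ zeros. Take two states of unit variance with means $0$ and $\mu$, a uniform initial distribution, and switching probability $\tau\le1/2$. As $\mu\to\infty$, the cost of $\ell$ zeros tends to $\ln2+(\ell-1)\ln\frac1{1-\tau}$. Summing over windows of length $\ell$ thus overestimates the cost by an unbounded factor unless $\ell=\Omega(\min\{n,1/\tau\})$. For general data we cannot afford to store windows this long.

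### 3.2 Better Approximation via Periodic Parsing

Every cut changes the cost by $O(\log(1/\tau))$. We may therefore cut as soon as the current window is much more expensive than this under *every* model. Such a window can be very long. Our main observation is that it still has a short description, because cheap stretches of data are nearly periodic.

The *$p$-scatter* of a sequence is its squared Euclidean distance to the nearest $p$-periodic sequence. That nearest sequence consists of the means of the residue classes modulo $p$. We use the parameters
$$\beta=1+3\ln\frac1\tau,\qquad \xi=\frac{\lambda^3\varepsilon^3}{768k^2\beta},\qquad \eta=\frac{\lambda\xi}{64k^2},\qquad B=\Big\lceil\frac{16\beta}{\eta\varepsilon}\Big\rceil .$$
The sample sizes $m$ and $m'$ are specified in Appendix A.6.

---

**Algorithm 1** HMM-CORESET

1. Repeatedly remove the longest prefix of the remaining data that, for some $p\le k$, has length divisible by $p$ and $p$-scatter at most $\xi$. Call it a *piece* $J$. Its backbone $y_J=v_J^{r_J}$ is the nearest $p$-periodic sequence.
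2. If there are fewer than $2B$ pieces, keep $\mathcal X$ as one window of weight $1$ and go to step 5.
3. Group consecutive pieces into windows of at least $B$ and fewer than $2B$ pieces. Compute the probabilities $p_W$ below.
4. Draw $m$ windows independently with probabilities $p_W$. Give each draw the weight $1/(mp_W)$.
5. For every piece $J$ of a kept window, put $\chi_t=\|x_t-y_t\|^2/(\lambda\varepsilon)$ and $\chi_J=\sum_{t\in J}\chi_t$. If $\chi_J>0$, draw $m'$ positions independently with probabilities $\chi_t/\chi_J$. Store them as corrections with weights $\omega_t=\chi_J/(m'\chi_t)$.

---

We define $p_W$ for windows that already carry weights $\gamma_W$, which their pieces and positions inherit. In Algorithm 1 these weights are all $1$.

For each $p\le k$, cluster the patterns of length $p$ into $k$ clusters by $k$-means++, using weights $\gamma_Jr_J$ and the squared distance
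$$D^2(v,v')=1-e^{-\|v-v'\|^2}.$$
Let $\hat v_J$ be the center assigned to $J$, and let $e_J=r_J\|v_J-\hat v_J\|^2$. Call $J$ *near* if $\|v_J-\hat v_J\|\le1$, and *far* otherwise. Let $\sigma_t$ be the sensitivity bounds of Lucic et al. (2018), computed for the backbone points of the far pieces alone (see (T1) in Appendix A). With $0/0=0$, set
$$s_J=\begin{cases}\dfrac{r_J}{M_J}+\dfrac{e_J}{E}& J\text{ near},\\[2ex] \displaystyle\sum_{t\in J}\sigma_t+\frac{|J|}{L}& J\text{ far}.\end{cases}$$
Here $M_J$ is the sum of $\gamma_{J'}r_{J'}$ over the near pieces with center $\hat v_J$, $E=\sum_{\text{near}}\gamma_Je_J$, and $L=\sum_{\text{far}}\gamma_J|J|$. Finally, with $R=\sum_J\gamma_J$, let $p_W$ be proportional to $\gamma_W\sum_{J\subseteq W}(s_J+1/R)$.

**Theorem 2** *Let $\mathcal X$ be any sequence of $n$ points in $\mathbb R^d$, and let $\varepsilon,\delta,\lambda\in(0,1)$ and $\tau\in(0,1]$. With probability at least $1-\delta$, Algorithm 1 run with accuracy $\varepsilon/8$ returns a $(k,\varepsilon)$-coreset of size*
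$$\mathrm{poly}\big(k,d,\lambda^{-1},\varepsilon^{-1},\log(1/\tau),\log(1/\delta)\big).$$
*The running time is $O(nkd\log(2k/\delta))$ plus a term polynomial in this size.*

*If $\mathcal X$ has integer coordinates, one may take $\xi=1/4$. Then there are no corrections, the stored windows are exact subsequences of $\mathcal X$, and the error is at most $\varepsilon\operatorname{cost}(\mathcal X,\theta)$.*

The proof is in Appendix A. We show that any three consecutive pieces have a definite cost under every model, which pays for the cuts. We then bound the total sensitivity of the windows, and bound their covering numbers independently of their lengths. Finally we show that a few corrections account for the deviations from the backbone.

## 4. Fitting an HMM on the Coreset

The objective on the coreset is
$$\hat{\mathcal L}(\theta)=-\ln Z_n(\theta)+\operatorname{cost}(\mathcal C,\theta).$$
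The forward algorithm, with repeated squaring on periodic stretches, evaluates it in $\mathrm{poly}(k,d,|\mathcal C|)\log n$ operations. For integer data it equals $\sum_W\gamma_W\mathcal L(W\mid\theta)$ plus normalizers that depend only on the lengths and weights of the windows.

Consider the models with $|2\pi\Sigma_j|\ge1$ for all $j$, as in Theorem 14 of Lucic et al. (2018). They have $Z_n\le1$, and hence
$$|\hat{\mathcal L}(\theta)-\mathcal L(\mathcal X\mid\theta)|\le\varepsilon\big(\mathcal L(\mathcal X\mid\theta)+1\big).\tag{1}$$
For training, the condition on the transitions can then be dropped.

**Corollary 3** *Let $\varepsilon\le1/4$ and $\tau=\varepsilon/(nk)$, and let $\mathcal C$ be a $(k,\varepsilon)$-coreset. Let $\hat\theta$ minimize $\hat{\mathcal L}$ over the models in $\mathfrak C_{\lambda,\tau}$ with all $|2\pi\Sigma_j|\ge1$. Let $\theta^*$ satisfy the same covariance constraints and have an arbitrary transition matrix. Then*
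$$\mathcal L(\mathcal X\mid\hat\theta)\le(1+6\varepsilon)\,\mathcal L(\mathcal X\mid\theta^*)+6\varepsilon .$$

**Proof** Obtain $\theta'\in\mathfrak C_{\lambda,\tau}$ from $\theta^*$ by replacing each $A_{ij}$ with $(1-\varepsilon/n)A_{ij}+\tau$. This increases $\mathcal L$ by at most $-n\ln(1-\varepsilon/n)\le2\varepsilon$. Applying (1) to $\hat\theta$ and $\theta'$ gives
$$\mathcal L(\mathcal X\mid\hat\theta)+1\le\frac{(1+\varepsilon)(1+2\varepsilon)}{1-\varepsilon}\big(\mathcal L(\mathcal X\mid\theta^*)+1\big).$$
The fraction is at most $1+6\varepsilon$. ∎

As for mixtures, the problem on the coreset remains non-convex. The coreset reduces the amount of data, and we make no claim about finding the global minimum efficiently.

## 5. Streaming Computation

The parsing can be done online, and the probabilities $p_W$ depend only on backbones. Weighted collections of stored windows can therefore be sampled again, which allows the merge-and-reduce scheme of Bentley and Saxe (1980) and Har-Peled and Mazumdar (2004).

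**Theorem 4** *Given an upper bound $n$ on the length of the sequence, a $(k,\varepsilon)$-coreset can be computed in one pass with probability at least $1-\delta$. The memory and the time per observation are $\mathrm{poly}(k,d,\lambda^{-1},\varepsilon^{-1},\log(n/(\tau\delta)))$.*

The proof is in Appendix B.

## 6. Lower Bounds

The next two results apply to summaries of any form. A *summary* is a bit string, produced by a possibly randomized procedure. With probability at least $2/3$ it must determine the cost of all models in the class, each up to an error of $(\operatorname{cost}+1)/2$. All models in this section have $d=1$ and unit variances.

**Theorem 5** *For infinitely many $n$, with $k=O(\log n)$ and $\tau=e^{-8n}$, summaries of sequences in $\{0,\lceil4\sqrt n\rceil\}^n$ need at least $n/2-1=\Omega(\log(1/\tau))$ bits.*

Thus a bound that is polynomial in $k$ must grow polynomially with $\log(1/\tau)$. With unrestricted transitions, evaluating all models permits essentially no compression. Corollary 3 shows that training them does.

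One might expect Theorem 2 to hold for any local dependence among the labels. It already fails for images. In a *hidden Markov mesh*, the state of each pixel is drawn given the states to its left and above it, from one table of conditional probabilities. A missing neighbor has state $0$. The cost is again $-\ln\mathbb E\,e^{-H}$.

**Theorem 6** *For infinitely many $N$, summaries of $N$-pixel images with values in $\{0,2\}$ need $\Omega(\sqrt N)$ bits for hidden Markov meshes with $k=O(\log N)$ states. This holds even if all conditional probabilities are at least $1/(4kN)$.*

Both proofs are in Appendix C.

## 7. Related Work

The closest work is that of Lucic et al. (2018), which extends Feldman, Faulkner and Krause (2011). We use their sensitivity bound directly. We also reuse their weak triangle inequality for the cost and their way of bounding pseudo-dimensions.

### 7.1 Learning Hidden Markov Models from Long Sequences

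Foti et al. (2014) and Ma, Foti and Fox (2017) estimate gradients from random subsequences, padded with buffers whose length depends on how quickly the chain forgets. Priest and Cybenko (2016) give a streaming method based on matrix factorization. Lifshits et al. (2009) accelerate exact inference by compressing the input, which helps when the input is repetitive. Sharan et al. (2018) show that short contexts suffice for prediction regardless of the mixing time. Their error is additive per symbol, and their data are drawn from the model. To our knowledge, no earlier summary gives relative error for all Gaussian HMMs on arbitrary data with size polynomial in $k$.

### 7.2 Coresets

Sensitivity sampling is due to Langberg and Schulman (2010) and Feldman and Langberg (2011). Our corrections adapt an idea of the latter paper: sample the difference between a point and a proxy, and disregard it when the query is far from both. Feldman, Kfir and Wu (2019) treat mixtures of arbitrary shape on integer data.

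For sequences, Rosman et al. (2014) construct coresets for segmentation into $k$ intervals. Huang, Sudhir and Vishnoi (2021) use two stages of sampling for mixtures of autocorrelated series, in which each series keeps one label. In our setting the label may change at every step.

Lemma 8 is a metric version of the pumping argument for finite automata. Lemma 11 is a standard filter stability argument (Atar and Zeitouni, 1997). Our lower bounds use the familiar method of letting a query test for a single item, as in Munteanu et al. (2018).

## 8. Conclusion

Independence of the latent variables is not needed for small coresets. On a chain, dependence costs a polynomial in $\log(1/\tau)$, and a cost of this form is unavoidable. On a two-dimensional grid no such bound holds.

Our polynomials have large degree, and we have not evaluated the method empirically. Two questions remain. Is a size nearly linear in $\log(1/\tau)$ possible? Which dependency graphs other than the path admit small coresets?

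## Appendix A. Bounding the Coreset Size

Throughout, $\varepsilon\le1/8$ is the accuracy given to Algorithm 1. We may assume that $A$ has positive entries. Indeed, mixing all rows with the uniform distribution preserves $\mathfrak C$, and all costs are continuous in $\theta$. We often omit $\theta$ from the notation. For a single point $x$ we write
$$f(x)=\operatorname{cost}(x,\theta)=-\ln\sum_jw_je^{-q_j(x)},\qquad w_j=A_{0j}g_j/Z_1 .$$
This is the cost of $x$ under a Gaussian mixture.

We use the following known results.

**(T1)** (Lucic et al., 2018, Lemma 7, with weights treated as multiplicities.) Consider points $x_t$ with weights $a_t>0$, and $k$ centers whose $k$-means cost is within a factor $\alpha$ of optimal. In time $O(kd)$ per point one can compute numbers $\sigma_t>0$ such that $f(x_t)\le\sigma_t\sum_{t'}a_{t'}f(x_{t'})$ for all $\theta\in\mathfrak C$, and $\sum_ta_t\sigma_t\le(6\alpha+4k)/\lambda^2$.

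**(T2)** (Arthur and Vassilvitskii, 2007, and Markov's inequality.) In a Euclidean space, the best of $\lceil\log_2(1/\delta)\rceil$ runs of $k$-means++ is within a factor $\alpha=16(\ln k+2)$ of optimal with probability at least $1-\delta$. This applies to $D$, which is a Hilbert space distance because the Gaussian kernel is positive definite.

**(T3)** (Anthony and Bartlett, 2009, Theorem 8.14.) Suppose a binary function with $N$ real parameters is computed by $t$ arithmetic operations, comparisons and exponentiations, of which $p$ are exponentiations. Then its class has VC dimension $O(N^2p^2+Np(t+\log Np))$.

**(T4)** (Haussler, 1995.) A class of $[0,1]$-valued functions of pseudo-dimension $V$ has a $\zeta$-cover of size $e(V+1)(2e/\zeta)^V$ in $L_1$ of any probability measure.

**(T5)** (Haussler, 1992, Theorem 3.) Let $\zeta,\vartheta\in(0,1]$. Suppose a class of $[0,1]$-valued functions has $\zeta\vartheta/32$-covers of size $N$ in $L_1$ of every probability measure. Then, with probability at least $1-\delta$, the mean of $O(\zeta^{-2}\vartheta^{-1}\ln(2N/\delta))$ independent samples is within $\zeta(\mathbb Eg+\vartheta)$ of $\mathbb Eg$ for all $g$ in the class.

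### A.1 Reduction to a Homogeneous Chain

The distribution $Q$ depends on the length of the sequence. We replace it by a homogeneous chain. For sequences of equal length, write $\|u-v\|^2=\sum_t\|u_t-v_t\|^2$.

**Lemma 7** *For every $\theta\in\mathfrak C$ there are nonnegative functions $c_1,\dots,c_k$ on sequences such that, with $c=\min_ic_i$:*

- *(a) $|\operatorname{cost}(u)-c(u)|\le\beta$;*
- *(b) $c_i(u)\le c_i(uv)$, and $c(u)+c(v)\le c(uv)\le c(u)+c(v)+\beta$;*
- *(c) $c(u)\le2c(v)+\|u-v\|^2/\lambda$ if $|u|=|v|$;*
- *(d) $c_i(u)+c_i(v)\ge\frac\lambda8\min\{1,\|u-v\|^2\}$ if $|u|=|v|$.*

**Proof** By Perron's theorem there are $\varrho>0$ and $h_1,\dots,h_k>0$ with $\sum_jA_{ij}g_jh_j=\varrho h_i$. Define $h_0$ by the same formula. Then $h_i\ge\tau h_{i'}$ for all $i,i'$. The matrix
$$P_{ij}=\frac{A_{ij}g_jh_j}{\varrho h_i}$$
is stochastic and satisfies $P_{ij}\ge\tau^2P_{i'j}$. For $0\le i\le k$ let $c_i(u)=-\ln\mathbb E_ie^{-H_u}$, where the path follows $P$ from $s_0=i$. Any two of these functions differ by at most $2\ln(1/\tau)$.

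(a) The density of $Q$ with respect to the chain started at $0$ is proportional to $1/h_{s_\ell}$, so it lies in $[\tau,1/\tau]$. Hence $|\operatorname{cost}(u)-c_0(u)|\le\ln(1/\tau)$.

(b) By the Markov property, $e^{-c_i(uv)}=\mathbb E_i\big[e^{-H_u}e^{-c_{s_{|u|}}(v)}\big]$. Now use $0\le c(v)\le c_j(v)\le c(v)+\beta$.

(c) We have $H_u\le2H_v+\|u-v\|^2/\lambda$ on every path, and $\mathbb E_ie^{-2H_v}\ge(\mathbb E_ie^{-H_v})^2$.

(d) Since $q_j(x)\ge\frac\lambda2\|x-\mu_j\|^2$, every path has $H_u+H_v\ge\frac\lambda4\|u-v\|^2$. Therefore
$$c_i(u)+c_i(v)\ge\mathbb E_i\big[2-e^{-H_u}-e^{-H_v}\big]\ge\mathbb E_i\big[1-e^{-H_u-H_v}\big]\ge1-e^{-\lambda\|u-v\|^2/4}.$$
Finally, $1-e^{-z}\ge z/2$ on $[0,1]$. ∎

### A.2 Cheap Sequences Are Nearly Periodic

By (d), each starting state explains essentially one sequence of a given length cheaply. There are only $k$ starting states, and this forces periodicity. The loss in the next lemma depends neither on the length nor on $\tau$.

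**Lemma 8** *Let $\xi\le1$ and $\eta=\lambda\xi/(64k^2)$. Let $u$ have length $\ell>k$ and satisfy $c(u)\le\eta$. Then there are $a\ge0$ and $p\ge1$ with $a+p\le k$ such that $(u_{a+1},\dots,u_\ell)$ has $p$-scatter at most $\xi$.*

**Proof** For $0\le a\le b<\ell$ define
$$\Delta(a,b)^2=\sum_{t=1}^{\ell-b}\|u_{a+t}-u_{b+t}\|^2 .$$
Then $\Delta(a+1,b+1)\le\Delta(a,b)$. Moreover, $\Delta(a,e)\le\Delta(a,b)+\Delta(b,e)$ whenever $a\le b\le e$.

By Lemma 7(b), every suffix of $u$ has $c\le\eta$. Color the index $a$ with a state $i$ for which $c_i(u_{a+1},\dots,u_\ell)\le\eta$. The same bound on $c_i$ holds for all prefixes of this suffix. If $a\le b$ have the same color, Lemma 7(d) gives
$$\min\{1,\Delta(a,b)^2\}\le\frac{16\eta}\lambda=\frac{\xi}{4k^2}<1 .$$
Thus $\Delta(a,b)\le\Delta_0:=\sqrt\xi/(2k)$.

Two of the indices $0,\dots,k$ have the same color, say $a$ and $a+p$. Consequently $\Delta(b,b+p)\le\Delta_0$ for all $b\ge a$ with $b+p<\ell$.

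Fix $j$ with $a+jp<\ell$, and walk along $a,a+p,\dots,a+jp$ as follows. Jump to the last index of this list that has the current color. If it is not the end of the list, take one step of length $p$ and repeat. No color is used for two jumps, so there are at most $2k$ moves. The walk never moves backward, and each move has $\Delta\le\Delta_0$. Hence
$$\Delta(a,a+jp)^2\le\xi\qquad\text{for every such } j.$$

The sum of squared distances of $N$ points to their mean is $1/N$ times the sum of squared distances over unordered pairs. Each residue class of $(u_{a+1},\dots,u_\ell)$ has at least $N_0=\lfloor(\ell-a)/p\rfloor\ge1$ elements. Two positions in the same class differ by $jp$ for some $j\le N_0$. The $p$-scatter is therefore at most $N_0^{-1}\sum_j\Delta(a,a+jp)^2\le\xi$. ∎

**Lemma 9** *If $W$ consists of $b$ consecutive pieces, then $c(W)\ge\eta(b-3)/3$. If $b\ge B$, then*
$$\operatorname{cost}(W)\ge\frac{c(W)}2\ge\frac{\eta b}8\ge\frac{2\beta}\varepsilon .\tag{2}$$
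*For the windows of step 3, the sum $T=\sum_W\operatorname{cost}(W)$ satisfies $|\operatorname{cost}(\mathcal X)-T|\le\varepsilon T$.*

**Proof** Any $k$ points have $k$-scatter zero, so every piece except the last has length at least $k$. Let $J_1,J_2,J_3$ be consecutive pieces, none of them the last, and suppose $c(J_1J_2J_3)\le\eta$. Scatter does not increase when we pass to a subinterval. By Lemma 8, $J_2J_3$ thus has $p$-scatter at most $\xi$ for some $p\le k$. Since $|J_3|\ge p$, it has a prefix longer than $J_2$ whose length is divisible by $p$. This contradicts the choice of $J_2$. Lemma 7(b) now gives $c(W)\ge\eta\lfloor(b-1)/3\rfloor\ge\eta(b-3)/3$.

If $b\ge B\ge12$, then $c(W)\ge\eta b/4\ge4\beta/\varepsilon$, and (2) follows from Lemma 7(a). If there are $N$ windows, Lemma 7(a,b) gives $|\operatorname{cost}(\mathcal X)-T|\le2N\beta$. By (2) this is at most $\varepsilon T$. ∎

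### A.3 Total Sensitivity of the Windows

In this subsection and the next, we consider any collection of windows with at least $B$ pieces each and with weights $\gamma_W$. We put $T=\sum_W\gamma_W\operatorname{cost}(W)$.

**Lemma 10** *Suppose that the $k+1$ clusterings used to define $p_W$ are within the factor $\alpha=16(\ln k+2)$ of optimal. Then $\gamma_W\operatorname{cost}(W)\le S\,p_W\,T$ for all $W$ and all $\theta\in\mathfrak C$, where*
$$S=O\Big(\frac{k^3\alpha\beta^2}{\lambda^5\eta}\Big).$$

**Proof** Write $x_J$ for the data in $J$, and let $G=\sum_J\gamma_J\big(c(y_J)+\beta+1/\lambda\big)$. Since $\|x_J-y_J\|^2\le1$, Lemma 7 gives $c(y_J)\le2c(x_J)+1/\lambda$ and
$$\operatorname{cost}(W)\le\sum_{J\subseteq W}\big(2c(y_J)+\beta+1/\lambda\big).\tag{3}$$
By Lemma 7(b) and (2), we have $\sum_J\gamma_Jc(x_J)\le2T$ and $R\le8T/\eta$. Hence $G\le28\beta T/(\lambda\eta)$.

*The patterns cluster.* Fix $p$. For each state $i$, let $v^{(i)}$ minimize $c_i$ among the patterns of length $p$ that occur. If such a pattern $v$ has $c(v)=c_i(v)$, Lemma 7(d) gives
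$$2c(v)\ge c_i(v)+c_i(v^{(i)})\ge\tfrac\lambda8D^2(v,v^{(i)}).$$
Also $r_Jc(v_J)\le c(y_J)$. So the optimal clustering costs, summed over $p$, are at most $16G/\lambda$. Since $D^2(v,v')\ge\frac12\min\{1,\|v-v'\|^2\}$, we obtain
$$E\le32\alpha G/\lambda,\qquad L\le32k\alpha G/\lambda .$$

*Near pieces.* By Lemma 7(b) and Fekete's lemma, $\rho(v)=\lim_rc(v^r)/r$ exists and satisfies $c(v^r)\le r\rho(v)\le c(v^r)+\beta$. Summing over the near pieces with center $\hat v_J$ and using Lemma 7(c),
$$M_J\,\rho(\hat v_J)\le\sum_{J'}\gamma_{J'}\big(2c(y_{J'})+e_{J'}/\lambda+\beta\big)\le2G+E/\lambda .$$
Therefore
$$c(y_J)\le2r_J\rho(\hat v_J)+e_J/\lambda\le(4G+2E/\lambda)s_J\le68\alpha\lambda^{-2}Gs_J .$$

*Far pieces.* Lemma 7(a,b) implies $|c(u)-\sum_tf(u_t)|\le2\beta|u|$. The weighted mixture cost of all far backbone points is thus at most $G+2\beta L$. By (T1),
$$c(y_J)\le(G+2\beta L)\sum_{t\in J}\sigma_t+2\beta|J|\le65k\alpha\beta\lambda^{-1}Gs_J .$$

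Finally, $\beta+1/\lambda\le G/R$. So (3) gives
$$\operatorname{cost}(W)\le136k\alpha\beta\lambda^{-2}G\sum_{J\subseteq W}(s_J+1/R).$$
There are at most $k^2$ pattern centers, and hence
$$\sum_J\gamma_J(s_J+1/R)\le k^2+3+(6\alpha+4k)/\lambda^2=O(k^2/\lambda^2).$$
The bound on $G$ completes the proof. ∎

### A.4 Covering Numbers Independent of the Length

We now write the cost as a mixture cost minus an interaction term. Factors polynomial in $1/\tau$ are harmless here, since they only enter the logarithm of a covering number.

Let $K_{ij}=A_{ij}/A_{0j}\in[\tau,1/\tau]$, and let $\pi_j(x)=w_je^{f(x)-q_j(x)}$ be the responsibilities of the mixture. For probability vectors $z_1,\dots,z_\ell$ put
$$\Phi(z)=\ln\sum_s\prod_tK_{s_{t-1}s_t}z_t(s_t),\qquad \nabla_t(j)=\frac{\partial\Phi}{\partial z_t(j)} .$$
The definitions give
$$\operatorname{cost}(u)=\sum_tf(u_t)-\Phi\big(\pi(u_1),\dots,\pi(u_\ell)\big)+\Phi(w,\dots,w).\tag{4}$$
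Since $\sum_j(w_j-\pi_j(x))_+\le\sum_jw_j(1-e^{-q_j(x)})=1-e^{-f(x)}$, we also have
$$\|\pi(x)-w\|_1\le2f(x).\tag{5}$$

**Lemma 11** *Let $\kappa=1-\tau^2/2$. Then $0<\nabla_t(j)\le\tau^{-4}$. For two choices $(K,z)$ and $(K',z')$,*
$$\|\nabla_t-\nabla'_t\|_\infty\le4\tau^{-8}\sum_{t'}\kappa^{|t-t'|}\epsilon_{t'},\qquad \epsilon_t=\|z_t-z_t'\|_1+\|K-K'\|_\infty ,$$
*where $\|\cdot\|_\infty$ is the largest absolute entry. Moreover, $\sum_tf(u_t)\le8\tau^{-5}\operatorname{cost}(u)$.*

**Proof** By continuity we may assume that all $z_t,z'_t$ are positive. Define forward and backward vectors by $\mathsf a_1\equiv\mathsf b_\ell\equiv1$ and
$$\mathsf a_{t+1}(j)=\sum_i\mathsf a_t(i)z_t(i)K_{ij},\qquad \mathsf b_{t-1}(i)=\sum_jK_{ij}z_t(j)\mathsf b_t(j).$$
The entries of each vector are within a factor $\tau^{-2}$ of each other, and
$$\nabla_t(j)=\frac{\mathsf a_t(j)\mathsf b_t(j)}{\sum_iz_t(i)\mathsf a_t(i)\mathsf b_t(i)} .$$
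This proves the first claim.

Let $d_H(\mathsf a,\mathsf a')$ be the maximum of $\ln(\mathsf a/\mathsf a')$ minus its minimum. This distance is invariant under a common positive diagonal scaling. By Birkhoff's theorem (1957), a matrix with entries in $[\tau,1/\tau]$ contracts it by a factor of at most $(1-\tau^2)/(1+\tau^2)\le\kappa$.

Scale the input vector of one step so that its entries lie in $[\tau^2,1]$. Each output entry is then at least $\tau^3$. Replacing $(K,z_t)$ by $(K',z_t')$ changes it by at most $\epsilon_t/\tau$. Hence
$$d_H(\mathsf a_{t+1},\mathsf a'_{t+1})\le\kappa\,d_H(\mathsf a_t,\mathsf a'_t)+2\tau^{-4}\epsilon_t ,$$
and similarly for $\mathsf b$. The formula for $\nabla_t$ gives
$$|\ln\nabla_t(j)-\ln\nabla'_t(j)|\le d_H(\mathsf a_t,\mathsf a'_t)+d_H(\mathsf b_t,\mathsf b'_t)+\tau^{-4}\epsilon_t .$$
Unrolling the recursions and using $\kappa\ge1/2$ proves the second claim.

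For the last claim take $z_t\equiv w$. Under $Q$, the law of $s_t$ given the past is proportional to $K_{s_{t-1}j}w_j\mathsf b_t(j)$. It is therefore within a factor $\tau^{-4}$ of $w$. With $f=f(u_t)$,
$$\mathbb E_Q\big[e^{-q_{s_t}(u_t)}\mid s_1,\dots,s_{t-1}\big]\le\min\big\{\tau^{-4}e^{-f},\ 1-\tau^4(1-e^{-f})\big\}\le e^{-\tau^5f/8}.$$
For the last inequality, use the first term when $f\ge8\ln(1/\tau)$. Otherwise use the second term and $1-e^{-f}\ge f/(1+f)\ge\tau f/8$. Multiplying over $t$ gives the claim. ∎

**Lemma 12** *Fix finitely many sequences $W$ with weights $a_W>0$. Consider all vectors $(\operatorname{cost}(W,\theta)/T')_W$ with $\theta\in\mathfrak C$, $T'>0$ and $\sum_Wa_W\operatorname{cost}(W,\theta)\le T'$. For $\zeta\in(0,1)$ they can be partitioned into*
$$\exp O\Big(k^4d^4\ln\frac{2k}{\lambda\tau\zeta}\Big)$$
*sets of diameter at most $\zeta$ in the norm $\sum_Wa_W|\cdot|$.*

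**Proof** Let $t$ range over the positions of all the sequences, with inherited weights $a_t$. Apply (T1) with optimal centers, and put $\bar\sigma_t=8\tau^{-5}\sigma_t$. By the last claim of Lemma 11 and by (5), the quantities
$$\varphi_t=\frac{f(x_t)}{T'\bar\sigma_t},\qquad \psi_t=\frac{\pi(x_t)-w}{T'\bar\sigma_t}$$
satisfy $0\le\varphi_t\le1$ and $\|\psi_t\|_1\le2$. By (4),
$$\frac{\operatorname{cost}(W)}{T'}=\sum_{t\in W}\bar\sigma_t\Big(\varphi_t-\int_0^1\langle\nabla_t^{(h)},\psi_t\rangle\,dh\Big),$$
where $\nabla^{(h)}$ is evaluated at $z_t=w+h(\pi(x_t)-w)$.

Let $\nu_t=a_t\bar\sigma_t$. Let $\tilde\nu_t=\sum_{t'}\kappa^{|t-t'|}\nu_{t'}$, where $t'$ ranges over the sequence containing $t$. Both measures are independent of $\theta$ and have mass at most $320k/(\lambda^2\tau^7)$. By Lemma 11, the distance between two of our vectors is at most
$$\sum_t\nu_t\big(|\varphi_t-\varphi'_t|+\tau^{-4}\|\psi_t-\psi'_t\|_1\big)+8\tau^{-8}\sum_t\tilde\nu_t\big(\|\pi(x_t)-\pi'(x_t)\|_1+\|w-w'\|_1+\|K-K'\|_\infty\big).$$

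It thus suffices to fix the following objects to precision $(\lambda\tau\zeta/2k)^{O(1)}$:

- the $O(k^2)$ entries of $w$ and $K$, which lie in $[0,1/\tau]$;
- the bounded functions $t\mapsto\varphi_t$, $(t,j)\mapsto\psi_t(j)$ and $(t,j)\mapsto\pi_j(x_t)$, in $L_1$ of the corresponding normalized measures.

The test $\varphi_t\ge r$ is equivalent to $\sum_jw_je^{-q_j(x_t)}\le e^{-rT'\bar\sigma_t}$. The other two functions are rational in $w$, $T'$ and the numbers $e^{-q_j(x_t)}$. So each threshold test has $O(kd^2)$ parameters and uses $O(kd^2)$ operations, including at most $k+1$ exponentiations. By (T3), the three classes have pseudo-dimension $O(k^4d^4)$. Now apply (T4). ∎

**Lemma 13** *Under the assumption of Lemma 10, let $\zeta\in(0,1)$ and draw*
$$m=O\Big(\frac S{\zeta^2}\Big(k^4d^4\ln\frac S{\tau\zeta}+\ln\frac1\delta\Big)\Big)\tag{6}$$
*windows independently with probabilities $p_W$. Give each draw the weight $\gamma_W/(mp_W)$. With probability at least $1-\delta$, the weighted sum of their costs lies in $(1\pm\zeta)T$ for all $\theta\in\mathfrak C$.*

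**Proof** The functions $W\mapsto\gamma_W\operatorname{cost}(W,\theta)/(Sp_WT)$ take values in $[0,1]$ and have mean $1/S$. Given a probability measure $\nu$ on the windows, apply Lemma 12 on its support with $a_W=\nu(W)\gamma_W/(Sp_W)$ and $T'=T$. This bounds their $L_1(\nu)$ covering numbers. The claim follows from (T5) with accuracy $\zeta/2$ and $\vartheta=1/S$. ∎

### A.5 Compressing a Window

The next lemma allows general levels $\chi_t$, which we need for streaming.

**Lemma 14** *Suppose that $\chi_t\ge\|x_t-y_t\|^2/(\lambda\varepsilon)$ for all $t$, that $\chi_J\le a$ for all pieces, and that $12\beta a^2\le\varepsilon\eta$. Let*
$$m'=O\Big(\frac1{a^2}\Big((k^2+kd^2)\ln\frac{2k}{\tau a}+\ln\frac1{\delta'}\Big)\Big).\tag{7}$$
*If $W$ consists of $b$ pieces, then with probability at least $1-b\delta'$,*
$$|\widehat{\operatorname{cost}}(W,\theta)-\operatorname{cost}(W,\theta)|\le2\varepsilon\big(\operatorname{cost}(W,\theta)+1\big)\qquad\text{for all }\theta\in\mathfrak C .$$

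**Proof** *Clipping.* The function $\sqrt{q_j}$ is $(2\lambda)^{-1/2}$-Lipschitz. Hence
$$|q_j(x_t)-q_j(y_t)|\le\varepsilon q_j(x_t)+\Big(1+\frac1\varepsilon\Big)\frac{\|x_t-y_t\|^2}{2\lambda}\le\varepsilon q_j(x_t)+\chi_t .$$
Let $\phi_t(j)=[q_j(x_t)-q_j(y_t)]_{\chi_t}$ and $U_J(s)=\sum_{t\in J}\phi_t(s_t)$. On every path, $\tilde H=H_y+\sum_JU_J$ then lies in $(1\pm\varepsilon)H_W$. By Jensen's inequality,
$$-\ln\mathbb E_Qe^{-\tilde H}\in(1\pm\varepsilon)\operatorname{cost}(W).\tag{8}$$
Let $\hat U_J$ be the sampled version of $U_J$, so that $\hat H_W=H_y+\sum_J\hat U_J$. Both $|U_J|$ and $|\hat U_J|$ are at most $a$. Both vanish if $\chi_J=0$.

*One piece.* Take the law proportional to $Q\,e^{-H_y}$ and condition on all states outside $J$. Call the result $\mathsf R$. It depends only on $\theta$ and on the states adjacent to $J$. We claim that, with probability at least $1-\delta'$,
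$$|\mathbb E_{\mathsf R}(U_J-\hat U_J)|\le a^2\qquad\text{for all }\theta\text{ and all adjacent states.}\tag{9}$$
On the positions with $\chi_t>0$, let
$$g(t)=\sum_j\mathsf R(s_t=j)\,\phi_t(j)/\chi_t\in[-1,1].$$
Then $\mathbb E_{\mathsf R}U_J$ and $\mathbb E_{\mathsf R}\hat U_J$ are $\chi_J$ times the mean and the sample mean of $g$, respectively.

We bound the covering numbers of these functions $g$. We have $\mathsf R(s_t=j)=\pi_j(y_t)\nabla_t(j)$, where $z_t=\pi(y_t)$ on $J$ and $z_t$ is a point mass at each adjacent position. The backbone takes at most $k$ values on $J$. So the marginals are determined by the adjacent states and by $O(k^2)$ numbers in $[0,1/\tau]$. By Lemma 11, fixing these numbers to precision $(a\tau/2k)^{O(1)}$ fixes all marginals to within any prescribed constant multiple of $a/k$.

Next, the functions $(t,j)\mapsto(q_j(x_t)-q_j(y_t))/\chi_t$ lie in a vector space of dimension at most $k(d+1)^2$. Clipping to $[-1,1]$ is monotone, so the functions $\phi_t(j)/\chi_t$ have pseudo-dimension at most $k(d+1)^2$. By (T4), the logarithm of the covering number of the functions $g$, at scales of order $a$, is $O((k^2+kd^2)\ln\frac{2k}{\tau a})$. Now (9) follows from (T5), applied to $(g+1)/2$ with $\vartheta=1$ and $\zeta=a/4$.

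*All pieces.* Assume (9) for every piece, and replace $U_J$ by $\hat U_J$ one piece at a time. One replacement changes the cost by $\ln\mathbb E\,e^{-U_J}-\ln\mathbb E\,e^{-\hat U_J}$. The expectation is under $Q\,e^{-H_y}$, tilted by the current terms of the other pieces and normalized. Those terms involve only states outside $J$, so on $J$ this law is a mixture of the laws $\mathsf R$.

For $|U|\le a$, Hoeffding's lemma gives $0\le\ln\mathbb E\,e^{-U}+\mathbb EU\le a^2/2$. By (9), each replacement thus changes the cost by at most $2a^2$. By Lemmas 9 and 7(a),
$$b\le3+\frac{3c(W)}\eta\le\frac{6\beta}\eta\big(\operatorname{cost}(W)+1\big).$$
The total change is therefore at most $\varepsilon(\operatorname{cost}(W)+1)$. Together with (8), this proves the lemma. ∎

### A.6 Sufficient Coreset Size

**Proof of Theorem 2** In Algorithm 1 we have $\chi_J\le a:=\xi/(\lambda\varepsilon)$. The choice of $\xi$ gives $12\beta a^2=\varepsilon\eta$.

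Repeat each clustering $O(\log(2k/\delta))$ times. Take $m$ from (6) with $\zeta=\varepsilon$ and failure probability $\delta/3$. Take $m'$ from (7) with $\delta'=\delta/(6mB)$. Then, with probability at least $1-\delta$, all clusterings are within the factor $\alpha$, the conclusion of Lemma 13 holds, and the conclusion of Lemma 14 holds for every kept window.

If step 2 applies, Lemma 14 already gives the claim. Otherwise every window has cost at least $1$ by (2). Hence
$$\operatorname{cost}(\mathcal C)\in(1\pm4\varepsilon)(1\pm\varepsilon)T,\qquad \operatorname{cost}(\mathcal X)\in(1\pm\varepsilon)T,$$
where the second relation is Lemma 9. For $\varepsilon\le1/8$, the two quantities differ by at most $8\varepsilon\operatorname{cost}(\mathcal X)$.

The size is $O(mB(k+m')d)$. Each factor is polynomial in $k,d,\lambda^{-1},\varepsilon^{-1},\beta$ and $\log(1/\delta)$, and none depends on $n$.

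For the running time, the $k$ scatters of a growing prefix can be updated in time $O(kd)$ per point. They never decrease, so step 1 reads at most $k$ points beyond the end of each piece. It therefore takes time $O(nkd)$. The patterns contain at most $n$ points in total, so one run of all the clusterings also takes time $O(nkd)$. Each sample takes constant time after linear preprocessing with the alias method.

Two distinct integer points have scatter at least $1/2$. For integer data and $\xi=1/4$, every piece thus equals its backbone, and $\widehat{\operatorname{cost}}=\operatorname{cost}$. Lemma 14 is then not needed, and the other lemmas use only $\xi\le1$. ∎

## Appendix B. The One-Pass Construction

**Proof of Theorem 4** The means that form the backbone are unknown until the piece ends, so we use different levels. For a candidate period $p$, suppose that $x_t$ is the $l$-th point of its residue class. Let $\bar x_t$ be the mean of these $l$ points, and put
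$$\chi_t=\frac{2\|x_t-\bar x_t\|^2+2\xi/l}{\lambda\varepsilon}.$$
Suppose that $p$ turns out to be the period of the piece. Convexity gives $\|\bar x_t-y_t\|^2\le\xi/l$, so $\chi_t\ge\|x_t-y_t\|^2/(\lambda\varepsilon)$. The arrival of $x_t$ increases the scatter by at least $\|x_t-\bar x_t\|^2$. Therefore
$$\chi_J\le a:=\frac{\Lambda\xi}{\lambda\varepsilon},\qquad \Lambda=2+2k(1+\ln n).$$
We divide the value of $\xi$ in Section 3.2 by $\Lambda^2$, and adjust $\eta$ and $B$ accordingly. Then $12\beta a^2=\varepsilon\eta$ again, so Lemma 14 applies.

For each $p\le k$ we maintain the class means, the scatter, and $m'$ independent weighted reservoir samples. We commit points in blocks of $p$, as long as the scatter stays at most $\xi$. When all periods have failed, we output the longest committed prefix and replay the at most $k$ points read beyond it. We hold back one window, so that the final pieces can be added to it. If the stream has fewer than $2B$ pieces, we keep them all.

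Completed windows enter a binary merge-and-reduce tree. Each reduction applies Lemma 13 with $\zeta=\varepsilon/(4\lceil\log_22n\rceil)$. It needs only the stored backbones, although its guarantee concerns the true costs of the windows. The errors along the tree multiply to a factor in $1\pm\varepsilon$. We allow each piece and each reduction the failure probability $\delta/(2n)$, and conclude as in Appendix A.6. ∎

## Appendix C. Proofs of the Lower Bounds

**Proof of Theorem 5** For large $h$, let $\ell=2h$ and $n=\ell2^h$. Given a set $\mathcal S$ of $2^h$ words in $\{0,1\}^\ell$, let $\mathcal X$ be their concatenation, multiplied by $\Delta=\lceil4\sqrt n\rceil$. There are $\binom{2^{2h}}{2^h}\ge2^{n/2}$ such sets.

For $z\in\{0,1\}^\ell$ we define a model with $k=4\ell$ states. A state records a position within a word, the current bit $b$, and whether the word so far agrees with $z$. Its mean is $\Delta b$. Under the matrix $A^0$ each new bit is uniform, with one exception: after the first $\ell-1$ bits of $z$, the last bit is forced to differ from $z_\ell$. The position and the flag are updated deterministically. Let $A_{ij}=(1-k\tau)A^0_{ij}+\tau$. Since the variances are equal, $Q$ is the chain with matrix $A$.

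If $z\notin\mathcal S$, some path of probability at least $4^{-n}$ has $H_{\mathcal X}=0$. The cost is then at most $n\ln4$.

If $z\in\mathcal S$, every path allowed by $A^0$ has a wrong bit, so it has $H_{\mathcal X}\ge\Delta^2/2\ge8n$. The other paths have total probability at most $nk\tau$. The cost is then at least $8n-\ln(nk+1)\ge7n$.

A successful summary distinguishes the two cases for every $z$, and so it determines $\mathcal S$. Some fixed choice of the random bits succeeds on two thirds of the sets. This requires at least $n/2-1$ bits. ∎

**Proof of Theorem 6** Use the same sequences with $\Delta=2$. Let the image consist of $10n$ rows equal to $\mathcal X$, so that $N=10n^2$. Keep the same states.

In the base model, the bits of the first row are uniform, and every other pixel copies the bit of the state above it. The position and the flag are computed from the state to the left and the new bit. A state that completes the word $z$ has mean $-2$. Every other state has mean $2b$. Smooth the conditional probabilities as before, now with $\tau=1/(4kN)$.

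If $z\notin\mathcal S$, some labeling of probability at least $2^{-n}(1-k\tau)^N\ge\frac34 2^{-n}$ has $H=0$. The cost is then at most $n$.

If $z\in\mathcal S$, consider one row and condition on the rows above it. With probability at least $1-nk\tau\ge3/4$, the row uses only moves of the base model. It then has a wrong bit or completes $z$, and in both cases it contributes at least $2$ to $H$. Each row therefore multiplies $\mathbb E\,e^{-H}$ by at most $1/4+e^{-2}<1/2$. The cost is at least $10n\ln2>6n$.

As before, the summary determines $\mathcal S$ and has at least $n/2-1=\Omega(\sqrt N)$ bits. ∎
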